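# Sharp Dini Conditions for Convergence of Perturbed Newton Methods to 2-Regular Critical Solutions of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Perturbed Newton methods are known to converge with ratio 1/2 to a singular solution, from a conic neighborhood of a null direction of the Jacobian in which the mapping is 2-regular, provided the derivative is strongly semismooth. We determine how much smoothness this result needs. Split the equation into a regular and a singular part according to the range of the Jacobian at the solution. Under matching bounds on the perturbations, two conditions suffice: the derivative of the singular part is semismooth with a Dini modulus, and the derivative of the regular part is continuous at the solution with a modulus whose *square* is Dini. Both conditions are sharp. For every modulus violating either of them, there is an equation on which the basic Newton method breaks down from every starting point outside a hyperplane. If the null space is one-dimensional, or the mapping is definable in an o-minimal structure, then the mapping only needs to be 2-regular in a null direction and to have a derivative continuous at the solution. We also prove asymptotic acceptance of the full step when the derivative is in addition B-differentiable, and apply the convergence results to complementarity problems with only once differentiable data.

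**Keywords** Nonlinear equation · Critical solution · 2-Regularity · Semismooth derivative · Dini condition · Perturbed Newton method · Acceptance of the full step · Nonlinear complementarity problem

**Mathematics Subject Classification** 49J52 · 65H10 · 65K15 · 90C33

## 1 Introduction

Linear convergence of the Newton method to singular solutions of sufficiently smooth equations is a classical subject. Convergence from a conic neighborhood of the null space of the Jacobian goes back to [4, 17], and convergence from asymptotically dense starlike domains to [10]. In [11], convergence was established for a perturbed Newton framework covering the Levenberg–Marquardt and LP-Newton methods, assuming 2-regularity in a null direction and a second derivative that is Lipschitzian with respect to the solution. Acceptance of the unit stepsize was studied in [9]. For later work on this framework and its acceleration, see [3, 13, 14].

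Reformulations of complementarity problems usually have no second derivatives. For this reason, Oberlin and Wright [16] extended the analysis of the basic Newton method to mappings with strongly semismooth derivatives. Fischer, Izmailov and Jelitte [8, Theorems 3.1 and 4.1] did the same for the perturbed framework, including acceptance of the full step. They also noted that it is enough for the derivative to be calm and for its singular part to be strongly semismooth. We are not aware of published results of this kind under weaker smoothness.

This work finds the smoothness threshold for [8, Theorem 3.1], keeping its 2-regularity assumption. Let $\mu_1$ be a modulus of continuity, at the solution, of the regular part of the derivative. Let $\mu_2$ be a modulus of semismoothness of its singular part. The setting of [8] corresponds to $\mu_1(t)=\mu_2(t)=t$. We show that the basic Newton method converges for all mappings with these moduli if and only if

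$$\int_0^1\frac{\mu_1(t)^2+\mu_2(t)}{t}\,dt<\infty .$$

In particular, plain semismoothness of the derivative is not enough. The sufficiency part holds for perturbed methods, under matching bounds on the perturbations, and allows damped steps. Our main theorem contains [8, Theorem 3.1] as a special case. For corank one, and for definable mappings, no condition on the moduli is needed.

The proofs in [8, 11] rest on an expansion of the step, which can fail without strong semismoothness [8, Example 3.1]. We follow instead the direction of the singular part of the residual. The motivation is that the continuous Newton flow preserves the direction of the residual (see, e.g., [18]). For the discrete method, errors in the singular equations move this direction at first order. Errors in the regular equations move it only at second order when the singular part of the derivative is Lipschitzian. This explains the two exponents above.

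Section 2 describes the setting, and Sect. 3 proves the convergence results. Their sharpness is established in Sect. 4. Section 5 deals with linesearch, and Sect. 6 with complementarity problems.

We use the following notation. Norms are Euclidean, and $a_+:=\max\{0,a\}$. Given a point $\bar u$ and a unit vector $\bar v$, for $u\ne\bar u$ we always write

$$r:=\|u-\bar u\|,\qquad x:=(u-\bar u)/r,$$

and $r_k$, $x^k$ when $u=u^k$. A *sector* is a set

$$K_{\varepsilon,\delta}:=\{u\mid 0<r\le\varepsilon,\ \|x-\bar v\|\le\delta\},\qquad \varepsilon,\delta>0 .$$

An estimate holds *on a sector* if it holds uniformly on some $K_{\varepsilon,\delta}$. We write $u\to_{\bar v}\bar u$ if $r\to0+$ and $x\to\bar v$. A *modulus* is a nondecreasing function $\mu:(0,\infty)\to[0,\infty)$ with $\mu(0+)=0$. It is *Dini* if $\int_0^1\mu(t)\,dt/t<\infty$. For example, a modulus equal to $|\ln t|^{-\gamma}$ near zero is Dini exactly when $\gamma>1$, and its square is Dini exactly when $\gamma>1/2$.

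## 2 Preliminaries and Problem Setting

Let $\bar u$ be a solution of the equation

$$\Phi(u)=0. \tag{1}$$

Throughout, $\Phi:\mathbb R^p\to\mathbb R^p$ is differentiable near $\bar u$, and $\Phi'$ is continuous at $\bar u$. In particular, $\Phi$ is Lipschitz-continuous near $\bar u$.

Set $A:=\Phi'(\bar u)$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}A)^\perp$, and let $P:=I-\Pi$. We call $P\Phi$ the regular part of $\Phi$, and $\Pi\Phi$ the singular part. We decompose $u=u_1+u_2$ with $u_1\in(\ker A)^\perp$ and $u_2\in\ker A$. In the proofs in Sects. 2–5 we take $\bar u=0$.

We say that $\Phi$ is *2-regular* at $\bar u$ in a direction $d\neq 0$ if the limit

$$H(d):=\lim_{t\to0+,\ z\to d}\frac{\Pi\Phi'(\bar u+tz)}{t} \tag{2}$$

exists and the matrix $\Lambda(d):=A+H(d)$ is nonsingular. If $\Phi'$ is Lipschitz-continuous near $\bar u$ and directionally differentiable at $\bar u$, then $H(d)=\Pi(\Phi')'(\bar u;d)$. Since $\ker\Lambda(d)=\ker A\cap\ker H(d)$, the definition then agrees with the one in [8].

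**Key assumption:** $\bar v\in\ker A$ is a unit vector, and $\Phi$ is 2-regular at $\bar u$ in the direction $\bar v$.

For $t>0$, introduce the rescaled mappings

$$\Phi_t(z):=D(t)\Phi(\bar u+tz),\qquad D(t):=t^{-1}P+t^{-2}\Pi .$$

By the Newton–Leibniz formula, $\Pi\Phi_t(z)=\int_0^1 s\,\Pi\Phi_{st}'(z)z\,ds$. Hence, whenever the limit (2) exists,

$$\Phi_t'(z)\to\Lambda(d),\qquad \Phi_t(z)\to Ad+\tfrac12H(d)d\qquad\text{as } t\to0+,\ z\to d. \tag{3}$$

Under the key assumption, set $\Lambda:=\Lambda(\bar v)$. For $d=\bar v$, the second limit in (3) equals

$$\bar y:=\tfrac12\Lambda\bar v\in\operatorname{im}\Pi\setminus\{0\}.$$

Therefore $\|\Pi\Phi(u)\|\ge\|\bar y\|r^2/2$ on a sector, and as $u\to_{\bar v}\bar u$,

$$\eta(u):=\frac{\|P\Phi(u)\|}{r}\to0,\qquad w(u):=\frac{\Pi\Phi(u)}{\|\Pi\Phi(u)\|}\to\bar w:=\frac{\bar y}{\|\bar y\|}. \tag{4}$$

Thus some sector contains no solutions, while $\Phi(\bar u+t\bar v)=o(t)$. The local Lipschitzian error bound therefore fails at $\bar u$, which is the defining feature of critical solutions used in [8]; see also [12].

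We measure smoothness by the *Euler defects*

$$E_1(u):=P\big(\Phi'(u)(u-\bar u)-\Phi(u)\big),\qquad E_2(u):=\Pi\big(\Phi'(u)(u-\bar u)-2\Phi(u)\big).$$

They vanish when $P\Phi$ and $\Pi\Phi$ are positively homogeneous in $u-\bar u$, of degrees 1 and 2, respectively. Differentiation gives

$$t\,\partial_t\Phi_t(z)=\Phi_t'(z)z-(P+2\Pi)\Phi_t(z)=\frac{E_1(\bar u+tz)}{t}+\frac{E_2(\bar u+tz)}{t^2}. \tag{5}$$

Our smoothness hypothesis is that, for some moduli $\mu_1$ and $\mu_2$,

$$E_1(u)=O(\mu_1(r)r),\qquad E_2(u)=O(\mu_2(r)r^2)\qquad\text{on a sector.} \tag{6}$$

To relate (6) to familiar properties, call a mapping $\Psi$ *$\mu$-semismooth* at $\bar u$ if it is Lipschitz-continuous near $\bar u$, directionally differentiable at $\bar u$, and

$$\max_{J\in\partial\Psi(u)}\|\Psi(u)-\Psi(\bar u)-J(u-\bar u)\|=O(\mu(r)r)\qquad\text{as }u\to\bar u .$$

Here $\partial\Psi$ is Clarke's generalized Jacobian. Semismoothness means that this holds for some modulus, and strong semismoothness means that it holds for $\mu(t)=t$. We will consider the condition

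$$P(\Phi'(u)-A)=O(\mu_1(r))\ \text{ as }u\to\bar u,\qquad \Pi\Phi'\ \text{is $\mu_2$-semismooth at }\bar u. \tag{7}$$

We call $\Phi$ *definable* if its restriction to a ball centered at $\bar u$ is definable in an o-minimal structure on the real field [5]. Examples are semialgebraic mappings, and mappings built from them with exponentials and logarithms. We use two facts from [5, Sect. 4]:

- A definable family of nonempty sets has a definable selection.
- A definable real function on $(0,\varepsilon)$ is continuously differentiable and monotone on some interval $(0,\varepsilon')$.

**Proposition 2.1** *Let the key assumption hold.*

*(a) Condition (7) implies (6).*

*(b) If $\Phi$ is definable, then (6) holds with a Dini modulus $\mu_1=\mu_2$.*

**Proof** (a) The first estimate follows from

$$E_1(u)=P(\Phi'(u)-A)u-\int_0^1P(\Phi'(su)-A)u\,ds .$$

For the second, the function $M(s):=\Pi\Phi'(su)$ is Lipschitz-continuous on $[0,1]$, and $M(0)=0$. At each point of differentiability, $M'(s)=Ju$ for some $J\in\partial(\Pi\Phi')(su)$. This follows from the mean-value theorem [2, Proposition 2.6.5], together with upper semicontinuity and convexity of the generalized Jacobian. Hence, for almost all $s\in(0,1)$,

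$$\frac{d}{ds}E_2(su)=(sM'(s)-M(s))u=O(\mu_2(r)r^2).$$

Integrating over $[0,1]$ gives the estimate.

(b) Let $Z:=\{z\mid\|z\|=1,\ \|z-\bar v\|\le\delta\}$. By (3), for small $\varepsilon$ and $\delta$, both $\Phi_t(z)$ and $\Phi_t'(z)$ are bounded on $(0,\varepsilon)\times Z$. By (5), the definable function

$$\mu(t):=\sup_{z\in Z}\|t\,\partial_t\Phi_t(z)\|$$

is finite. Select a definable curve $z(t)\in Z$ at which at least half of this supremum is attained, and set $\varphi(t):=\Phi_t(z(t))$.

After reducing $\varepsilon$, the function $\mu$ is monotone, and the components of $z$ and $\varphi$ are continuously differentiable, monotone and bounded. Thus $z'$ and $\varphi'$ are integrable on $(0,\varepsilon)$. By the chain rule,

$$\frac{\mu(t)}{2t}\le\|\varphi'(t)\|+\|\Phi_t'(z(t))\|\,\|z'(t)\| ,$$

so $\int_0^\varepsilon\mu(t)\,dt/t<\infty$. Being monotone, $\mu$ must then be nondecreasing with $\mu(0+)=0$. Extend it by a constant beyond $\varepsilon/2$. The two terms on the right of (5) are orthogonal, and (6) follows. □

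The curve selection argument in part (b) is of the type used in [1, 15].

## 3 Local Convergence of Perturbed Newton Methods

We consider the perturbed Newton framework of [8, 11], with stepsizes $\alpha_k\in(0,1]$:

$$\Phi(u^k)+(\Phi'(u^k)+\Omega(u^k))v^k=\omega(u^k),\qquad u^{k+1}=u^k+\alpha_kv^k. \tag{8}$$

Here $\Omega:\mathbb R^p\to\mathbb R^{p\times p}$ and $\omega:\mathbb R^p\to\mathbb R^p$. The basic Newton method corresponds to $\Omega\equiv0$, $\omega\equiv0$ and $\alpha_k\equiv1$. We measure the perturbations by

$$\pi_1(u):=\|P\Omega(u)\|+\frac{\|P\omega(u)\|}{r},\qquad \pi_2(u):=\frac{\|\Pi\Omega(u)\|}{r}+\frac{\|\Pi\omega(u)\|}{r^2}.$$

The first lemma expresses the classical halving of the error [10], and needs no moduli.

**Lemma 3.1** *Let the key assumption hold, and let $\pi_1(u)\to0$ and $\pi_2(u)\to0$ as $u\to_{\bar v}\bar u$.*

*Then, for $u$ in some sector, the linear equation in (8) with $u^k=u$ has a unique solution $v$, and*

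$$\zeta(u):=\frac vr+\frac x2\to0\qquad\text{as }u\to_{\bar v}\bar u .$$

*Moreover, $u+\alpha v\to_{\bar v}\bar u$ as $u\to_{\bar v}\bar u$, uniformly in $\alpha\in(0,1]$, and on a sector*

$$(1-3\alpha/4)r\le\|u+\alpha v-\bar u\|\le(1-\alpha/4)r . \tag{9}$$

**Proof** Multiplied by $D(r)$, the equation becomes

$$\big(\Phi_r'(x)+rD(r)\Omega(u)\big)\frac vr=-\Phi_r(x)+D(r)\omega(u). \tag{10}$$

By (3), the matrix tends to $\Lambda$ and the right-hand side tends to $-\bar y$. This gives unique solvability and $v/r\to-\Lambda^{-1}\bar y=-\bar v/2$. The remaining claims follow from

$$u+\alpha v=r\big((1-\alpha/2)x+\alpha\zeta(u)\big),$$

on a sector where $\|\zeta(u)\|\le1/4$. □

The quantitative analysis has two versions, indexed by $\ell\in\{1,2\}$. In both we require

$$\pi_1(u)=O(\mu_1(r)),\qquad \pi_2(u)=O\big(\eta(u)^\ell+\mu_2(r)\big)\qquad\text{on a sector.} \tag{11}$$

By (4), this implies the hypotheses of Lemma 3.1 on the perturbations.

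**Lemma 3.2** *Let $\ell\in\{1,2\}$, and let the key assumption, (6) and (11) hold. If $\ell=2$, let $\Pi\Phi'$ be Lipschitz-continuous on a sector. Set $\mu:=\mu_1+\mu_2^{1/\ell}$.*

*Then there are $C>0$ and a sector $\bar K$ such that, for all $u\in\bar K$ and $\alpha\in(0,1]$, the step $v$ of Lemma 3.1 satisfies (9) and*

$$\|\zeta(u)\|\le C\big(\eta(u)+\mu(2r)\big), \tag{12}$$

$$\eta(u+\alpha v)\le(1-\alpha/4)\eta(u)+C\alpha\mu(2r), \tag{13}$$

$$\|w(u+\alpha v)-w(u)\|\le C\alpha\big(\eta(u)^\ell+\mu(2r)^\ell\big). \tag{14}$$

*In addition, for all $u\in\bar K$,*

$$\|x-\bar v\|\le C\big(\eta(u)+\|w(u)-\bar w\|+\|\Phi_r(\bar v)-\bar y\|\big). \tag{15}$$

**Proof** Write $y:=\Phi_r(x)$, $G:=\Phi_r'(x)$, $\eta:=\eta(u)=\|Py\|$, $\zeta:=\zeta(u)$ and $\nu:=\mu(2r)$. All $O$- and $o$-estimates below refer to $u\to_{\bar v}0$ and are uniform in $\alpha$. We may assume that $\|\zeta\|\le1/4$.

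By (10) and (5),

$$Gv/r=-y+D(r)(\omega(u)-\Omega(u)v),\qquad Gx=Py+2\Pi y+E_1(u)/r+E_2(u)/r^2 .$$

Therefore

$$G\zeta=-\tfrac12Py+e,\qquad e:=\frac{E_1(u)}{2r}+\frac{E_2(u)}{2r^2}+D(r)(\omega(u)-\Omega(u)v). \tag{16}$$

Since $v=O(r)$, conditions (6) and (11) give

$$Pe=O(\nu),\qquad \Pi e=O(\eta^\ell+\nu^\ell). \tag{17}$$

As $G\to\Lambda$, this proves (12).

Next, set

$$t:=(1-\alpha/2)r,\qquad \beta:=\frac{\alpha}{1-\alpha/2}\in[\alpha,2\alpha],\qquad z:=x+\beta\zeta .$$

Then $u+\alpha v=tz$, $z\to\bar v$, and $\|z\|\le2$. By (16),

$$\Phi_t(z)=(1-\beta/2)Py+\Pi y+\beta e+S+T, \tag{18}$$

where

$$S:=\Phi_r(z)-\Phi_r(x)-G(z-x),\qquad T:=\Phi_t(z)-\Phi_r(z).$$

The mean-value inequality and (3) yield

$$\|S\|=o(1)\,\beta\|\zeta\| . \tag{19}$$

If $\ell=2$, then $\Pi\Phi_r'(\cdot)=\Pi\Phi'(r\,\cdot)/r$ is Lipschitz-continuous near $\bar v$, with a constant independent of small $r$. Hence $\Pi S=O(\beta^2\|\zeta\|^2)$ in this case. For both values of $\ell$, (12) now gives

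$$\Pi S=O\big(\beta(\eta^\ell+\nu^\ell)\big). \tag{20}$$

By (5),

$$T=-\int_t^r\left(\frac{E_1(sz)}{s}+\frac{E_2(sz)}{s^2}\right)\frac{ds}{s}.$$

The points $sz$ lie in the sector where (6) holds, and $\|sz\|\le2r$. Also, $\ln(r/t)\le\beta/2$. Thus

$$PT=O(\beta\nu),\qquad \Pi T=O(\beta\nu^\ell). \tag{21}$$

Apply $P$ to (18), and note that $1-\beta/2\ge0$ and $1/\|z\|\le1+2\beta\|\zeta\|$. Using (12), (17), (19) and (21), we obtain

$$\eta(u+\alpha v)=\frac{\|P\Phi_t(z)\|}{\|z\|}\le\big(1-\beta/2+o(1)\beta\big)\eta+O(\beta\nu).$$

This implies (13) on a small sector.

Applying $\Pi$ to (18), and using (17), (20) and (21), we get

$$\Pi\Phi_t(z)-\Pi y=O\big(\alpha(\eta^\ell+\nu^\ell)\big).$$

The vectors $w(u+\alpha v)$ and $w(u)$ are the normalizations of $\Pi\Phi_t(z)$ and $\Pi y$, and $\Pi y\to\bar y\ne0$. This proves (14).

Finally, let $\lambda:=\|\Pi y\|/\|\bar y\|$, so that

$$y-\lambda\bar y=Py+\|\Pi y\|(w(u)-\bar w).$$

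By (3) and the mean-value inequality, $\Lambda(x-\bar v)=y-\Phi_r(\bar v)+o(1)\|x-\bar v\|$. Since $\Lambda\bar v=2\bar y$, it follows that

$$\Lambda\Big(x-\frac{1+\lambda}2\,\bar v\Big)=(y-\lambda\bar y)+(\bar y-\Phi_r(\bar v))+o(1)\|x-\bar v\| .$$

For unit vectors $x$ with $\langle x,\bar v\rangle\ge0$,

$$\operatorname{dist}(x,\operatorname{span}\{\bar v\})\ge\|x-\bar v\|/\sqrt2 . \tag{22}$$

As $\Lambda$ is nonsingular, the $o(1)$-term can be absorbed, and (15) follows. □

**Theorem 3.1** *Let $\ell\in\{1,2\}$, and let the key assumption, (6) and (11) hold with moduli satisfying*

$$\int_0^1\frac{\mu_1(t)^\ell+\mu_2(t)}{t}\,dt<\infty . \tag{23}$$

*If $\ell=2$, let $\Pi\Phi'$ be Lipschitz-continuous on a sector.*

*Then, given any $\widehat\varepsilon,\widehat\delta>0$, one can find $\varepsilon,\delta>0$ such that the following hold for all $u^0\in K_{\varepsilon,\delta}$ and all $\{\alpha_k\}\subset(0,1]$.*

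*(a) The iteration (8) uniquely defines a sequence $\{u^k\}\subset K_{\widehat\varepsilon,\widehat\delta}$. Moreover, $u_2^k\ne\bar u_2$ for all $k$, and $\{r_k\}$ is decreasing.*

*(b) If $\sum_k\alpha_k=\infty$, then $u^k\to\bar u$, $\eta(u^k)\to0$ and $\zeta(u^k)\to0$.*

*(c) If $\alpha_k=1$ for all large $k$, then $u_1^k-\bar u_1=o(r_k)$ and*

$$\lim_{k\to\infty}\frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}=\lim_{k\to\infty}\frac{\|u_2^{k+1}-\bar u_2\|}{\|u_2^k-\bar u_2\|}=\frac12 .$$

**Proof** Take $\mu$, $C$ and $\bar K$ from Lemma 3.2. By (23), $\mu^\ell$ is Dini. Using Lemma 3.1, reduce $\widehat\varepsilon$ and $\widehat\delta$ so that $\widehat\delta<1$, the sector $\widehat K:=K_{\widehat\varepsilon,\widehat\delta}$ lies in $\bar K$, and every step from $\widehat K$ ends in $\bar K$. Let $\varepsilon\le\widehat\varepsilon$ and $\delta\le\widehat\delta$. Write $\eta_k:=\eta(u^k)$ and $\nu_k:=\mu(2r_k)$.

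Suppose that $u^0\in K_{\varepsilon,\delta}$ and $u^0,\dots,u^{n-1}\in\widehat K$. Then $u^n$ is uniquely defined and belongs to $\bar K$. By (9), for $k<n$,

$$r_k/4\le r_{k+1}\le(1-\alpha_k/4)r_k .$$

Hence $\alpha_k\le4\ln(r_k/r_{k+1})$, and $\nu_k\le\mu(8t)$ for $t\ge r_{k+1}$. Consequently,

$$\sum_{k<n}\alpha_k\nu_k^\ell\le4\sum_{k<n}\int_{r_{k+1}}^{r_k}\mu(8t)^\ell\,\frac{dt}t\le4\int_0^{8\varepsilon}\mu(t)^\ell\,\frac{dt}t . \tag{24}$$

By (13), $\eta_{k+1}$ does not exceed the convex combination of $\eta_k$ and $4C\nu_k$ with weights $1-\alpha_k/4$ and $\alpha_k/4$. This gives

$$\eta_n\le\max\{\eta_0,\,4C\mu(2\varepsilon)\}. \tag{25}$$

By convexity, it also gives $\eta_{k+1}^\ell\le(1-\alpha_k/4)\eta_k^\ell+(\alpha_k/4)(4C\nu_k)^\ell$. Summing over $k$ yields

$$\sum_{k<n}\alpha_k\eta_k^\ell\le4\eta_0^\ell+(4C)^\ell\sum_{k<n}\alpha_k\nu_k^\ell . \tag{26}$$

From (14), (24) and (26) we conclude that

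$$\|w(u^n)-\bar w\|\le\|w(u^0)-\bar w\|+C'\left(\eta_0^\ell+\int_0^{8\varepsilon}\mu(t)^\ell\,\frac{dt}t\right), \tag{27}$$

where $C'$ depends only on $C$ and $\ell$.

By (4), the right-hand sides of (25) and (27) tend to zero as $\varepsilon,\delta\to0+$. By (3), so does $\|\Phi_{r_n}(\bar v)-\bar y\|$, since $r_n\le\varepsilon$. These limits are uniform in $n$, $u^0$ and the stepsizes. Thus $\varepsilon$ and $\delta$ can be fixed in advance so that (15), applied at $u^n$, gives $\|x^n-\bar v\|\le\widehat\delta$. Then $u^n\in\widehat K$, which completes the induction. Since $\bar v\in\ker A$ and $\widehat\delta<1$, we also have $u_2^k\ne0$. This proves (a).

If $\sum_k\alpha_k=\infty$, then $\prod_k(1-\alpha_k/4)=0$, and so $r_k\to0$. Iterating (13) from any index $N$ gives $\limsup_k\eta_k\le4C\nu_N$. Hence $\eta_k\to0$, and (12) completes the proof of (b).

For unit steps, $u^{k+1}=u^k/2+r_k\zeta(u^k)$. Moreover, $\|Au^k\|\le\eta_kr_k+o(r_k)$, so $u_1^k=o(r_k)$. These relations imply (c). □

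The numbers $\varepsilon$ and $\delta$ depend on $\Omega$ and $\omega$ only through the assumed bounds. The perturbations may therefore vary with $k$, as long as the bounds are uniform. The same will be true in Theorem 3.2.

**Corollary 3.1** *Let $\ell\in\{1,2\}$, and let the key assumption, (7) and (23) hold. Suppose that, on a sector,*

$$\pi_1(u)=O(\mu_1(r)),\qquad \pi_2(u)=O\big((\|u_1-\bar u_1\|/r)^\ell+\mu_2(r)\big).$$

*Then the conclusions of Theorem 3.1 hold. In case (c), in addition,*

$$\frac{\|u_1^{k+1}-\bar u_1\|}{\|u_2^{k+1}-\bar u_2\|}=O\big(\mu_1(\|u^k-\bar u\|)\big).$$

**Proof** By (7), $P\Phi(u)=Au+O(\mu_1(r)r)$, and hence $\|u_1\|/r=O(\eta(u)+\mu_1(r))$. In view of Proposition 2.1(a), Theorem 3.1 applies with $\mu_2+\mu_1^\ell$ in place of $\mu_2$.

Apply $P$ to the linear equation in (8). The first condition in (7), the bound on $\pi_1$, and $v=O(r)$ give

$$A(u+v)=O(\mu_1(r)r). \tag{28}$$

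Since $\|u_2^{k+1}\|/r_k\to1/2$, the last claim follows. □

For $\ell=1$, $\mu_1(t)=\mu_2(t)=t$ and unit steps, Corollary 3.1 gives [8, Theorem 3.1], with the same conditions on the perturbations and all of its conclusions.

When the null space is one-dimensional, the iterates have no room to drift within it, and no moduli are needed.

**Theorem 3.2** *Let the key assumption hold, and let $\dim\ker A=1$. Suppose that $\pi_1(u)\to0$ as $u\to\bar u$ within some sector, and that $\pi_2(u)\to0$ as $u\to_{\bar v}\bar u$.*

*Then the conclusions of Theorem 3.1 hold.*

**Proof** Lemma 3.1 applies. Choose a modulus $\mu_1$ such that $\mu_1(r)$ bounds $\|\Phi'(u)-A\|$ near $0$ and bounds $\pi_1(u)$ on a sector. Then (28) holds on a sector.

Set $\gamma(u):=\|Ax\|$. From (9), (28) and the inequality $1-\alpha\le(1-\alpha/4)(1-3\alpha/4)$, we get

$$\gamma(u+\alpha v)\le(1-\alpha/4)\gamma(u)+C\alpha\mu_1(r)$$

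on a sector $\bar K$, for some $C>0$. Since $\ker A=\operatorname{span}\{\bar v\}$, (22) allows us to assume that

$$c\|x-\bar v\|\le\gamma(u)\le\|A\|\,\|x-\bar v\|\qquad\text{on }\bar K,$$

with some $c>0$.

Choose $\widehat K$ as in the proof of Theorem 3.1. If $u^0\in K_{\varepsilon,\delta}$ and $u^0,\dots,u^{n-1}\in\widehat K$, then

$$c\|x^n-\bar v\|\le\gamma(u^n)\le\max\{\|A\|\delta,\,4C\mu_1(\varepsilon)\}.$$

For small $\varepsilon$ and $\delta$, assertion (a) follows by induction.

If $\sum_k\alpha_k=\infty$, then $r_k\to0$ and $\gamma(u^k)\to0$, by the argument used for $\eta_k$ above. Thus $u^k\to_{\bar v}0$, and (b) follows from (4) and Lemma 3.1. Assertion (c) follows from (b) as before. □

We turn to specific methods, whose interpretation within (8) is due to [11]. The Levenberg–Marquardt step solves

$$\big(\Phi'(u)^\top\Phi'(u)+\|\Phi(u)\|^\tau I\big)v=-\Phi'(u)^\top\Phi(u),\qquad \tau\ge2 . \tag{29}$$

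The LP-Newton step [7], for any fixed norm, is obtained by minimizing $\gamma$ over all $(v,\gamma)$ satisfying

$$\|\Phi(u)+\Phi'(u)v\|\le\gamma\|\Phi(u)\|^2,\qquad \|v\|\le\gamma\|\Phi(u)\| .$$

**Corollary 3.2** *Let the key assumption hold, together with one of the following conditions:*

*(i) (6) holds with Dini moduli $\mu_1$ and $\mu_2$;*

*(ii) $\Phi$ is definable;*

*(iii) $\dim\ker A=1$;*

*(iv) (6) holds, $\mu_1^2$ and $\mu_2$ are Dini, and $\Pi\Phi'$ is Lipschitz-continuous on a sector.*

*Then the conclusions of Theorem 3.1 hold for the Newton method and for the Levenberg–Marquardt method (29). In cases (i)–(iii) they also hold, apart from uniqueness, for every sequence generated by the LP-Newton method.*

**Proof** By (3), on a sector the matrix $J:=\Phi'(u)$ is invertible, and

$$J^{-1}=\Phi_r'(x)^{-1}(P+\Pi/r)=O(1/r),\qquad \|\Phi(u)\|=O\big(r(\eta(u)+r)\big).$$

By Lemma 3.1, the Newton step $v_N$ is $O(r)$. Any step $v$ fits (8) with $\Omega=0$ and $\omega:=\Phi(u)+Jv$.

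For (29), put $\rho:=\|\Phi(u)\|^\tau$. Then $v=(J^\top J+\rho I)^{-1}J^\top Jv_N$, so $\|v\|\le\|v_N\|$. Hence

$$\omega=-\rho(J^\top)^{-1}v=O\big(r^2(\eta(u)+r)^2\big). \tag{30}$$

In the LP-Newton subproblem, $v_N$ is feasible with $\gamma=\|v_N\|/\|\Phi(u)\|$. The level sets are compact, so a solution exists. Every solution satisfies

$$\|\omega\|\le\|v_N\|\,\|\Phi(u)\|=O\big(r^2(\eta(u)+r)\big). \tag{31}$$

In both cases $\pi_1(u)=O(r)$. After adding $t$ to both moduli, (30) implies (11) for either value of $\ell$, and (31) implies it for $\ell=1$. Both estimates also imply the hypotheses of Theorem 3.2 on the perturbations. It remains to apply Theorems 3.1 and 3.2 and Proposition 2.1(b). □

**Remark 3.1** The first-step argument of [10, 16], which enlarges the domain of convergence, remains available. Let $\Phi$ be 2-regular at $\bar u$ in a unit direction $d$, not necessarily in $\ker A$. By (3), the basic Newton step satisfies

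$$\frac{u+v-\bar u}{r}\to\widehat d:=\tfrac12\Lambda(d)^{-1}H(d)d\in\ker A\qquad\text{as }r\to0+,\ x\to d .$$

Suppose that $\widehat d\ne0$ and that Corollary 3.2 applies with $\bar v=\widehat d/\|\widehat d\|$. Then the basic Newton method also converges to $\bar u$, with ratio 1/2, from a sector around $d$.

## 4 Sharpness of the Smoothness Assumptions

Since the error is halved at each step, the Newton method samples the mapping along a geometric sequence of scales. The examples below contain small oscillations in resonance with this sequence.

**Theorem 4.1** *Let $\mu$ be a modulus, and let $e^1$ be the first coordinate vector. In each of the following cases there is a continuously differentiable mapping $\Phi$ with the listed properties, such that $\Phi(0)=0$ and the key assumption holds at $\bar u=0$ with $\bar v=e^1$.*

*(a) If $\mu$ is not Dini: $p=2$, $\Phi'(0)=0$, and $\Phi'$ is $\mu$-semismooth at $0$.*

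*(b) If $\mu^2$ is not Dini: $p=3$, $P(\Phi'(u)-A)=O(\mu(r))$, and $\Pi\Phi'$ is piecewise linear and positively homogeneous.*

*Moreover, in both cases there is no infinite sequence $\{u^k\}$ with $\langle u^0,e^1\rangle\ne0$ such that*

$$\Phi(u^k)+\Phi'(u^k)(u^{k+1}-u^k)=0\qquad\text{for all }k. \tag{32}$$

**Proof** Let $\ell=1$ in case (a), and $\ell=2$ in case (b).

*The oscillating term.* The numbers $\epsilon_n:=\mu(2^{-n-2})$, $n\ge1$, are positive and nonincreasing, and $\sum_n\epsilon_n^\ell=\infty$. Choose finite intervals $N_1,N_2,\dots$ of positive integers such that

$$\min N_{i+1}=\max N_i+2,\qquad \sum_{n\in N_i}\epsilon_n^\ell\ge i .$$

Let $\vartheta_i:=0$ for even $i$, and $\vartheta_i:=1/2$ for odd $i$. Fix a $C^\infty$ function $\chi$ with compact support in $(0,1)$ such that $\chi(s)=s$ on $[1/4,3/4]$. Define

$$g(s):=\sum_i\sum_{n\in N_i}(-1)^{(\ell-1)n}\epsilon_n\,\chi(s-n-\vartheta_i).$$

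The terms have disjoint supports, and the term with index $n$ is supported in $(n,n+3/2)$. Hence $g$ is smooth, and $g(s)$, $g'(s)$ and $g''(s)$ are $O(\mu(2^{-s}))$.

Take any $s_0\in\mathbb R$. For all $i$ of a suitable parity, the fractional part of $s_0-\vartheta_i$ lies in $[1/4,3/4]$. Call such an $i$ *resonant* if also $\min N_i\ge s_0$. There are arbitrarily large resonant indices. For a resonant $i$, there are consecutive integers $k(n)\ge0$, $n\in N_i$, such that

$$s_0+k(n)-n-\vartheta_i\in[1/4,3/4]. \tag{33}$$

*The principal term.* Let

$$q(a,b):=\tfrac12(b+a)_+^2+\tfrac12(b-a)_+^2-b_+^2 .$$

This function is positively homogeneous of degree 2, its derivative is piecewise linear, and $\partial_bq(a,b)=(|a|-|b|)_+$.

We will use the following observation. Suppose that

$$(1-|z_k|)_+(z_{k+1}-z_k)=d_k,\qquad k=k',\dots,k'', \tag{34}$$

where the $d_k$ are all positive or all negative. Then $|z_k|<1$ for these $k$. Each increment $z_{k+1}-z_k$ has the sign of $d_k$ and absolute value at least $|d_k|$. Therefore

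$$\sum_{k=k'}^{k''-1}|d_k|<2 . \tag{35}$$

*Case (a).* For $u=(a,b)$, set

$$\Phi(u):=\big(a^2,\ q(a,b)+h(a)\big),\qquad h(a):=a^2g(-\log_2|a|),\quad h(0):=0 .$$

We have $h'(a)=O(\mu(|a|)|a|)$ and $h''(a)=O(\mu(|a|))$. Thus $h$ is twice continuously differentiable, with $h'(0)=h''(0)=0$.

A Lipschitzian positively homogeneous mapping $\Psi$ satisfies $Ju=\Psi(u)$ for all $J\in\partial\Psi(u)$. Indeed, this is Euler's identity at points of differentiability, and it is preserved under limits and convex combinations. The semismoothness residual of $\Phi'$ is therefore $|h'(a)-h''(a)a|=O(\mu(r)r)$. Furthermore, $\Lambda(e^1)$ is triangular with diagonal $(2,1)$, so the key assumption holds.

Let $u^k=(a_k,b_k)$ satisfy (32), with $a_0\ne0$. The first equation gives $a_{k+1}=a_k/2$. Hence $s_k:=-\log_2|a_k|$ equals $s_0+k$. By Euler's identity for $q$, the second equation reads

$$\partial_bq(a_k,b_k)\Big(b_{k+1}-\frac{b_k}2\Big)=\frac{a_kh'(a_k)}2-h(a_k)=-\frac{a_k^2\,g'(s_k)}{2\ln2}.$$

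For $z_k:=b_k/|a_k|$, this is (34) with $d_k=-g'(s_k)/\ln2$.

If $i$ is resonant, (33) gives $d_{k(n)}=-\epsilon_n/\ln2\le-\epsilon_n$ for all $n\in N_i$. Then (35) yields $i-\epsilon_1<2$, which is false for large $i$.

*Case (b).* For $u=(a,b,c)$, set

$$\Phi(u):=\big(a^2,\ q(a,b)+c^2,\ c-h(a)\big),\qquad h(a):=|a|\,g(-\log_2|a|),\quad h(0):=0 .$$

Now $h$ is continuously differentiable, $h'(0)=0$, and $h'(a)=O(\mu(|a|))$. Thus $A=\operatorname{diag}(0,0,1)$, and $\Pi$ projects onto the first two coordinates. The matrix $\Lambda(e^1)$ is triangular with diagonal $(2,1,1)$. All the listed properties follow.

Let $u^k=(a_k,b_k,c_k)$ satisfy (32), with $a_0\ne0$. Again $a_{k+1}=a_k/2$. Define $s_k$ and $z_k$ as before, and let $\gamma_k:=c_k/|a_k|$. The third equation gives $c_{k+1}=h(a_k)-a_kh'(a_k)/2$, that is,

$$\gamma_{k+1}=g(s_k)+g'(s_k)/\ln2 .$$

By Euler's identity, the second equation reads

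$$\partial_bq(a_k,b_k)\Big(b_{k+1}-\frac{b_k}2\Big)+2c_k\Big(c_{k+1}-\frac{c_k}2\Big)=0 .$$

This is (34) with $d_k=2\gamma_k(\gamma_k-\gamma_{k+1})$.

If $i$ is resonant, (33) gives $(-1)^n\gamma_{k(n)+1}\ge\epsilon_n$ for all $n\in N_i$. Suppose that $n,n+1\in N_i$ and $k=k(n)+1$. Then $\gamma_k\gamma_{k+1}<0$, and hence $d_k\ge2\gamma_k^2\ge\epsilon_n^2$. Now (35) yields $i-2\epsilon_1^2<2$, which is false for large $i$. □

**Corollary 4.1** *For moduli $\mu_1$ and $\mu_2$, the following are equivalent.*

*(i) Both $\mu_1^2$ and $\mu_2$ are Dini.*

*(ii) For every $p$, and all $\Phi$, $\bar u$ and $\bar v$ satisfying the key assumption and (7), the basic Newton method converges to $\bar u$ from every point of some sector.*

**Proof** Corollary 3.1 with $\ell=2$ shows that (i) implies (ii).

If $\mu_2$ is not Dini, use Theorem 4.1(a) with $\mu=\mu_2$. There $P=0$, so the first condition in (7) is void. If $\mu_1^2$ is not Dini, use Theorem 4.1(b) with $\mu=\mu_1$. There the semismoothness residual of $\Pi\Phi'$ vanishes, so the second condition in (7) holds for any $\mu_2$. □

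Both examples have $\dim\ker A=2$. Hence Theorem 3.2 does not extend to corank two.

**Remark 4.1** Twice continuous differentiability does not suffice for assertion (a) of Theorem 3.1. In case (a) above, replace $q(a,b)$ by $ab$. Then $\Phi$ is of class $C^2$, with $\Phi''(u)-\Phi''(0)=O(\mu(r))$, and the key assumption still holds. For $a_0>0$, the Newton iterates satisfy $z_{k+1}-z_k=-g'(s_k)/\ln2$. By (33), the sequence $\{z_k\}$ is unbounded. So the iterates, although well-defined, leave every sector $K_{\varepsilon,\delta}$ with $\delta\le1$.

**Remark 4.2** The integral conditions are also sharp for the perturbations. Let $\Phi_0$ be the piecewise quadratic mapping obtained by deleting $h$ in either example. Then (32) is the iteration (8) for $\Phi_0$, with unit steps, $\Omega\equiv0$, and

$$\omega(u)=\big(0,\ ah'(a)/2-h(a)\big)\ \text{ in case (a)},\qquad \omega(u)=\big(0,\ 0,\ h(a)-ah'(a)/2\big)\ \text{ in case (b)}.$$

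In the first case, $\pi_1=0$ and $\pi_2=O(\mu(r))$. In the second, $\pi_1=O(\mu(r))$ and $\pi_2=0$.

## 5 Asymptotic Acceptance of the Full Step

We now consider the linesearch scheme of [8].

**Algorithm 5.1** Fix $\sigma,\theta\in(0,1)$ and a starting point $u^0$. For $k=0,1,\dots$, as long as $\Phi(u^k)\ne0$:

1. Find $v^k$ from the linear equation in (8).
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ such that
$$\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\| . \tag{36}$$
3. Put $u^{k+1}:=u^k+\alpha_kv^k$.

The test (36) compares quantities that can be as small as $r^2$. We therefore assume that the whole of $\Phi'$ is *B-differentiable* at $\bar u$, meaning that

$$\Phi'(u)=A+(\Phi')'(\bar u;u-\bar u)+o(r) \tag{37}$$

with a continuous positively homogeneous mapping $(\Phi')'(\bar u;\cdot)$. This holds whenever $\Phi'$ is semismooth at $\bar u$. No rate is required in (37).

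**Theorem 5.1** *Let the assumptions of Theorem 3.1 or of Theorem 3.2 hold, along with (37). Suppose that*

$$\frac{\|\Omega(u)\|}{r}+\frac{\|\omega(u)\|}{r^2}=O(\eta(u))+o(1) \tag{38}$$

*as $u\to\bar u$ within some sector. Let $\sigma\in(0,3/4)$ and $\theta\in(0,1)$.*

*Then, given any $\widehat\varepsilon,\widehat\delta>0$, one can find $\varepsilon,\delta>0$ such that, for every $u^0\in K_{\varepsilon,\delta}$, Algorithm 5.1 uniquely defines a sequence $\{u^k\}\subset K_{\widehat\varepsilon,\widehat\delta}$. For this sequence, $\alpha_k=1$ for all large $k$, and*

$$\frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}\to\frac12,\qquad \frac{\|\Phi(u^{k+1})\|}{\|\Phi(u^k)\|}\to\frac14 .$$

**Proof** Set $Q(u):=\frac12(\Phi')'(0;u)u$. By (37),

$$\Phi(u)=Au+Q(u)+o(r^2).$$

For $u$ in a small sector, let $\Delta$ denote any vector that tends to zero as $r+\eta(u)+\|\zeta(u)\|\to0$, uniformly in $\alpha\in(0,1]$.

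Since $v=-u/2+r\zeta(u)$, (37) gives $\Phi'(u)v=Av-Q(u)+r^2\Delta$. Substituting this into (8) and using (38), we find that $Av=-Au+r^2\Delta$. Therefore

$$A(u+\alpha v)=(1-\alpha)Au+r^2\Delta . \tag{39}$$

The mapping $Q$ is positively homogeneous of degree 2 and uniformly continuous on bounded sets. Hence $Q(u+\alpha v)=(1-\alpha/2)^2Q(u)+r^2\Delta$. Together with (39), this yields

$$\Phi(u+\alpha v)=(1-\alpha)\Phi(u)+\frac{\alpha^2}4Q(u)+r^2\Delta . \tag{40}$$

On a sector, $\|\Phi(u)\|\ge cr^2$ and $\|Q(u)\|\le Cr^2$ for some $c,C>0$. Fix a power $\bar\alpha\le 1$ of $\theta$ such that $C\bar\alpha\le2(1-\sigma)c$. By (4) and Lemma 3.1, we can reduce $\widehat\varepsilon$ and $\widehat\delta$ so that $\|\Delta\|\le(1-\sigma)c\bar\alpha/2$ in (40) for all $u\in K_{\widehat\varepsilon,\widehat\delta}$. Then $\bar\alpha$ passes the test (36) at every point of this sector.

Theorems 3.1 and 3.2 allow arbitrary stepsizes. By induction, for the corresponding $\varepsilon$ and $\delta$, the algorithm is well-defined, its iterates stay in $K_{\widehat\varepsilon,\widehat\delta}$, and $\alpha_k\ge\bar\alpha$. Assertion (b) of Theorem 3.1 then shows that $\Delta\to0$ along the iterates, and that $r_{k+1}=(1-\alpha_k/2+o(1))r_k$.

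Let $\xi_k:=\|Au^k\|/r_k^2$. Since $(1-\alpha)/(1-\alpha/2)^2\le1-\alpha^2/4$, relation (39) gives

$$\xi_{k+1}\le(1-\bar\alpha^2/8)\,\xi_k+o(1)$$

for large $k$. Thus $\xi_k\to0$, and so $\Phi(u^k)=Q(u^k)+o(r_k^2)$. Taking $\alpha=1$ in (40), we obtain

$$\Phi(u^k+v^k)=\tfrac14\Phi(u^k)+o(\|\Phi(u^k)\|).$$

As $1-\sigma>1/4$, the full step is accepted for all large $k$. The two limits follow. □

The assumptions of [8, Theorem 4.1] imply those of Theorem 5.1, because $\|u_1-\bar u_1\|/r=O(\eta(u))+o(1)$. By (30) and (31), the Levenberg–Marquardt and LP-Newton steps satisfy (38).

**Remark 5.1** Linesearch does not remove the need for the Dini condition in this theorem. The mapping in Theorem 4.1(a) satisfies (37) with $A=0$, and the derivation of (40) does not use (23). Hence, for $\sigma<3/4$, the full Newton step is accepted at every point of a small sector. By Theorem 4.1, the iterates cannot remain in that sector.

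## 6 Applications to Nonlinear Complementarity Problems

In this section, subscripts of vectors denote components. For $F:\mathbb R^p\to\mathbb R^p$, consider the problem

$$u\ge0,\qquad F(u)\ge0,\qquad\langle u,F(u)\rangle=0 . \tag{41}$$

As in [8, 16], we rewrite it in the form (1) using the function of [6]:

$$\Phi_i(u):=\psi(u_i,F_i(u)),\qquad \psi(a,b):=2ab-(\min\{0,a+b\})^2 .$$

For a solution $\bar u$, let

$$I_0:=\{i\mid\bar u_i=F_i(\bar u)=0\},\qquad I_1:=\{i\mid\bar u_i>0\},\qquad I_2:=\{i\mid F_i(\bar u)>0\}.$$

We use the regularity condition of [8, Sect. 5]. It requires a unit vector $\bar v$ such that

$$\langle F_i'(\bar u),\bar v\rangle=0\quad(i\in I_1),\qquad \bar v_i=0\quad(i\in I_2), \tag{42}$$

and such that the following vectors are linearly independent, where $e^i$ are the coordinate vectors:

$$\begin{aligned}&\max\{\bar v_i,-\langle F_i'(\bar u),\bar v\rangle\}F_i'(\bar u)+\max\{-\bar v_i,\langle F_i'(\bar u),\bar v\rangle\}e^i\quad(i\in I_0),\\ &F_i'(\bar u)\quad(i\in I_1),\qquad e^i\quad(i\in I_2).\end{aligned} \tag{43}$$

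In [8], convergence is obtained when $F'$ is strongly semismooth. The next result needs one derivative less. For continuously differentiable $F$, strong semismoothness of $F$ itself is enough, and so is Hölder continuity of $F'$.

**Proposition 6.1** *Let $F$ be differentiable near a solution $\bar u$ of (41), with $F'$ continuous at $\bar u$. Let a unit vector $\bar v$ satisfy (42), and let the vectors (43) be linearly independent. Suppose that $|I_0|=1$, or that $F$ is definable, or that*

$$R(u):=F'(u)(u-\bar u)-F(u)+F(\bar u)=O(\mu(r)r) \tag{44}$$

*as $u\to\bar u$, with a Dini modulus $\mu$.*

*Then the Newton, Levenberg–Marquardt (29) and LP-Newton methods for (1), with unit steps, converge to $\bar u$ with asymptotic ratio 1/2 from every point of some sector.*

**Proof** The partial derivatives of $\psi$ are $\psi_a=2\max\{-a,b\}$ and $\psi_b=2\max\{a,-b\}$, and

$$\Phi_i'(u)=\psi_a(u_i,F_i(u))\,e^i+\psi_b(u_i,F_i(u))\,F_i'(u).$$

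Thus $\Phi'$ is continuous at $\bar u$. The rows of $A$ are $0$ for $i\in I_0$, $2\bar u_iF_i'(\bar u)$ for $i\in I_1$, and $2F_i(\bar u)e^i$ for $i\in I_2$. The rows with $i\notin I_0$ are linearly independent. Hence $\Pi$ is the coordinate projector associated with $I_0$, and $\dim\ker A=|I_0|$. By (42), $\bar v\in\ker A$.

Since $\psi_a$ and $\psi_b$ are continuous and positively homogeneous, the limit (2) exists for $d=\bar v$. The rows of $\Lambda(\bar v)$ are positive multiples of the vectors (43). So the key assumption holds, and the first two cases follow from Corollary 3.2.

Now assume (44). For $i\in I_0$, Euler's identity for $\psi$ gives

$$\langle\Phi_i'(u),u-\bar u\rangle-2\Phi_i(u)=\psi_b(u_i,F_i(u))R_i(u)=O(\mu(r)r^2).$$

For $i\notin I_0$, we have $\Phi_i(u)=2u_iF_i(u)$ near $\bar u$. Using $\bar u_iF_i(\bar u)=0$, we obtain

$$\langle\Phi_i'(u),u-\bar u\rangle-\Phi_i(u)=2u_iR_i(u)+2(u_i-\bar u_i)(F_i(u)-F_i(\bar u))=O\big((\mu(r)+r)r\big).$$

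Therefore (6) holds with Dini moduli, and case (i) of Corollary 3.2 applies. □

**Example 6.1** Let $p=2$, $F(u)=(u_1+|u_1-u_2|^{3/2},\ u_2)$ and $\bar u=0$. Then $I_0=\{1,2\}$, $F'(0)=I$, and (44) holds with $\mu(t)=\sqrt t$. The vectors (43) are $2|\bar v_i|e^i$. Hence Proposition 6.1 applies to every unit vector $\bar v$ with nonzero components, including $\bar v=(1,1)/\sqrt2$.

Near each point $(t,t)$ with $t>0$, we have $\Phi_1(u)=2u_1F_1(u)$, and the derivative of this function is not Lipschitz-continuous there. Thus $\Pi\Phi'=\Phi'$ is not semismooth at $0$, and the results of [8, 16] do not apply.

## 7 Conclusions

Under 2-regularity in a null direction, convergence of perturbed Newton methods with ratio 1/2 needs much less than a strongly semismooth derivative. A Dini modulus of semismoothness for the singular part of the derivative and a square-Dini modulus of continuity for its regular part suffice, under matching bounds on the perturbations. As conditions on classes of mappings, both are necessary for the basic Newton method. They can be dropped for corank one and for definable mappings.

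Two questions remain open. We have not shown that the conditions are necessary for the Levenberg–Marquardt method. For the LP-Newton method, outside the definable and corank-one cases, our argument needs $\mu_1$ itself to be Dini, and we do not know whether square-Dini is enough.
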